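\documentclass[a4paper]{amsart}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\title[Warm-starting OA under structure-preserving perturbations]{Counting integer assignments and warm-starting outer approximation under structure-preserving perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FL}{\mathcal{F}_L}
\newcommand{\Y}{\mathcal{Y}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{abstract}
Warm-starting a sequence of Mixed-Integer Nonlinear Programming (MINLP) problems pays off when few integer assignments are optimal along the sequence. We bound their number under random perturbations that respect the structure of the model. There are $m$ integer variables with a fixed finite range and a fixed number $p$ of perturbed constraints. Each such constraint receives independent random coefficients in $[-1,1]$, with densities at most $\phi$, only on the integer variables that occur in it or are linked to it through continuous variables. We prove that, in expectation, $O((Rm\phi)^p)$ assignments suffice for all right-hand sides in a cube of side $R\ge1$, and we bound all higher moments. For integer problems with $p$ linear objectives and one arbitrary objective, the smoothed number of nondominated points under zero-preserving perturbations is therefore $O((m^2\phi)^p)$. This is tight for $2\le\phi\le2^{\lfloor m/(3p)\rfloor}$. The previous exponent of $m$ was $p^3+p^2+p$.

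The proof also controls the iterates of outer approximation. Consider convex problems in which every nonlinear or parameterized constraint is one of the $p$ perturbed ones, is a sum of univariate convex functions of affine forms, and is Lipschitz in a fixed number of parameters. A warm-started algorithm solves any $K$ such problems exactly, with $K$ master problems plus an excess that is polynomial in expectation and bounded independently of $K$. We assume exact subproblem solutions, a constraint qualification and a fixed tie-breaking rule. Consecutive parameter values need not be close.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Many applications of Mixed-Integer Nonlinear Programming (MINLP) require one model to be solved at many parameter values. The standard example is the $\varepsilon$-constraint method of multiobjective optimization, where the parameters are the right-hand sides of a few constraints. Tamm, Eichfelder and Kronqvist \cite{TEK} proposed two ways of warm-starting the Outer Approximation (OA) algorithm \cite{DG,FL} on a sequence of convex problems. Their cut-tightening rule keeps earlier linearization points, and their point-based rule keeps earlier integer assignments. They prove that one iteration suffices after a sufficiently small tightening of the right-hand side, provided that the optimal assignment is stable and is the only optimal assignment of the last master problem. In their experiments, extra iterations cluster where the optimal assignment changes, and the stored information can grow along the sequence. Two global questions remain. How many integer assignments does a whole family of problems need? How many iterations does a whole sequence cost?

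In the worst case, a single parameter can make all $2^m$ binary assignments optimal in turn. We therefore use smoothed analysis \cite{ST}, in which an arbitrary instance is perturbed at random before it is solved. The choice of perturbation matters. Most constraints of a model involve only some of the variables. For example, in both biobjective test problems of \cite{TEK} the two objectives have no integer variable in common. Adding noise to every coefficient removes this structure, together with the exact ties that it causes. We perturb a constraint only in the integer variables that occur in it or are linked to it through continuous variables. For a constraint on the integer variables alone, this is the \emph{zero-preserving} perturbation studied in \cite{BVtyp,BR}.

The paper has three contributions. Throughout, $m$ is the number of integer variables and $\phi$ bounds the densities of the random coefficients. The number $p$ of perturbed constraints and the range of the integer variables are fixed.

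I) If the right-hand sides of the $p$ constraints vary over a cube of side $R\ge1$, then an expected $O((Rm\phi)^p)$ assignments contain an optimal one for every feasible problem. The corresponding bound holds for each higher moment (Theorem~\ref{thm:count}). Convexity is not needed.

II) For integer problems with $p$ linear objectives under zero-preserving perturbations and one arbitrary objective, the expected number of nondominated points is $O((m^2\phi)^p)$. This order is attained for $2\le\phi\le2^{\lfloor m/(3p)\rfloor}$ (Corollary~\ref{cor:pareto} and Proposition~\ref{prop:lower}).

III) A combination of the two rules of \cite{TEK}, applied to a lifted formulation, solves any $K$ convex problems with $K$ master problems plus an excess that is polynomial in expectation and bounded independently of $K$ (Theorem~\ref{thm:oa}). Here all nonlinear or parameterized constraints must be perturbed. They must be sums of univariate convex functions of affine forms, and Lipschitz in a fixed number of parameters. We also assume exact subproblem solutions, a constraint qualification and a fixed tie-breaking rule. The polynomial is in $m$, $\phi$, the parameter range, the number of univariate terms and a bound on their slopes. The sequence may be chosen after the perturbation is known.

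The smoothed number of nondominated points has been studied mainly for pure integer problems. Beier and V\"ocking \cite{BVknap} gave the first polynomial bound for $p=1$, and Beier, R\"oglin and V\"ocking \cite{BRV} improved it to $O(m^2\phi)$. When all coefficients of the $p$ linear objectives are perturbed, R\"oglin and Teng \cite{RT} proved a polynomial bound for every fixed $p$. Moitra and O'Donnell \cite{MO} obtained $O(m^{2p}\phi^{p(p+1)/2})$, and Brunsch and R\"oglin \cite{BR} obtained $O(m^{2p}\phi^p)$ for quasiconcave densities, together with moment bounds. Lower bounds are given in \cite{BVknap,BGRR}, and \cite{Rog} is a survey.

The closest earlier result is \cite[Theorem~1]{BR}, which to our knowledge gives the best previous bounds for zero-preserving perturbations with $p\ge2$. They are $O(m^{p^3+p^2+p}\phi^p)$ for quasiconcave densities and $O((m\phi)^{p^3+p^2+p})$ in general. With three objectives, for instance, Corollary~\ref{cor:pareto} replaces $(m\phi)^{14}$ by $m^4\phi^2$.

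Our proof is suggested by the OA algorithm. A master problem can misjudge a constraint, but it makes the same error for all assignments that agree on the variables of that constraint. We count the assignments that are optimal under \emph{some} small error of this kind. This enlarged count admits an induction over the constraints, based on the random sampling technique of Clarkson and Shor \cite{CS}. The estimate for a single constraint is a variant of known isolation arguments \cite{MVV,BVtyp,RT} and uses a change of variables from \cite{BRV}. R\"oglin and Teng also combine moments with an induction over the objectives, and their exponent grows at each step. Our induction concerns a quantity of constant size, so only the constant grows.

Section~\ref{sec:background} defines the problems and the perturbation. Section~\ref{sec:theory} proves the bounds on the number of assignments. Section~\ref{sec:algorithm} applies them to warm-starting, and Section~\ref{sec:conclusions} discusses limitations and open questions.

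\section{Problem formulation and background}\label{sec:background}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $\one$ is the all-ones vector. Vectors are compared componentwise, and cubes are axis-parallel. A minimum or infimum over the empty set is $+\infty$. The $j$th row of a matrix $D$ is $D_j$.

\subsection{Parameterized MINLP with blocks}
The integer assignment $y$ ranges over an arbitrary nonempty set $Y\subset\{0,\dots,U\}^m$, where $U\ge1$. The continuous variables are divided into \emph{blocks} $x^1,\dots,x^B$. Block $b$ has a \emph{support} $S_b\subset[m]$, and supports may overlap. The restriction of $y$ to $S_b$ is denoted by $y^b$ and called the \emph{pattern} of $y$ in block $b$. We consider the problems
\begin{equation}\tag{$P_\lambda$}\label{eq:P}
\begin{array}{rll}
\displaystyle\min_{x,y} & \displaystyle f_0(y)+\sum_{b\in[B]}f_b(x^b,y^b) & \\
\text{s.t.} & g_j^\lambda(x^{b(j)},y^{b(j)})+D_jy\le0, & j\in[p],\\
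& (x^b,y^b)\in X_b, & b\in[B],\\
& y\in Y. &
\end{array}
\end{equation}
The sets $X_b$ are compact, the functions $f_b$ and $g_j^\lambda$ are continuous, and $f_0\colon Y\to\R$ is arbitrary. We call the $p$ constraints in the second line the \emph{rows}. Row $j$ belongs to block $b(j)$, and we abbreviate $y_{(j)}=y^{b(j)}$. A block may have no rows or no continuous variables.

Every MINLP with a linear objective, bounded variables and continuous constraint functions can be written in this form. One puts two constraints in the same block whenever they share a continuous variable, and lets $S_b$ consist of the integer variables that occur in block $b$. A row without continuous variables forms its own block. All other constraints on $y$ alone go into $Y$ and do not enlarge any support.

We fix a linear order on $Y$. The \emph{first minimizer} of a function on $Y$ is the minimizer that comes first in this order. If \eqref{eq:P} is feasible, then $y^*(\lambda)$ denotes the first assignment that occurs in an optimal solution.

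\subsection{The perturbation model}
The entries $D_{ji}$ with $i\in S_{b(j)}$ are independent random variables. Each has its own density, supported in $[-1,1]$ and bounded by $\phi\ge1/2$. All other entries of $D$ are zero. For example, uniform noise on $[-\varepsilon,\varepsilon]$ corresponds to $\phi=1/(2\varepsilon)$. All remaining data, including the order on $Y$, are fixed before $D$ is drawn. These assumptions hold throughout the paper.

\subsection{Basic concepts of multiobjective optimization}\label{sec:multi}
Consider the problem of minimizing $p+1$ functions simultaneously, subject to the last two lines of \eqref{eq:P}. The first $p$ functions are $g_j+D_jy$, and the last is the objective of \eqref{eq:P}. An attainable objective vector is \emph{nondominated} if no other attainable vector is less than or equal to it. The $\varepsilon$-constraint scalarization is \eqref{eq:P} with $g^\lambda=g-\lambda$.

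If $(\lambda,t)$ is nondominated, then every optimal solution of \eqref{eq:P} has an objective vector at most $(\lambda,t)$, and hence equal to it. The assignments $y^*(\lambda)$ therefore generate the whole nondominated set. Without continuous variables, their number bounds the number of nondominated points.

The zero-preserving model of \cite{BR} is the special case in which there are no continuous variables, every row is its own block, and the objectives are $D_1y,\dots,D_py$ and $f_0(y)$.

\subsection{Illustrative examples}
The first example explains why supports must include the variables linked to a row through $x$.

\begin{example}
Minimize $-x$ subject to $x\le\lambda$, $x=\sum_{i\in[m]}2^{-i}y_i$ and $y\in\{0,1\}^m$. Each of the $2^m$ assignments is the unique optimum for some $\lambda\in[0,1]$. No integer variable appears explicitly in the row $x\le\lambda$, so perturbing only its explicit integer coefficients would change nothing.
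\end{example}

It is natural to try to count the assignments that are nearly feasible and better than the optimum. The second example shows that this fails when zeros are preserved.

\begin{example}\label{ex:many}
Let $y=(\alpha,\beta)\in\{0,1\}^{m-1}\times\{0,1\}$. Minimize $\one^\top\alpha-m\beta$ subject to $\xi^\top\alpha\le m$ and $\eta\beta\le1/2$, where $\xi\in[-1,1]^{m-1}$ is random and $\eta$ is uniform on $[0,1]$. Let $0<s\le1/2$. With probability $s$ we have $1/2<\eta\le1/2+s$, and the optimal value is then zero. All $2^{m-1}$ assignments $(\alpha,1)$ have a negative objective value and violate the rows by at most $s$. The expected number of such assignments is thus exponential.

However, a relaxation of the second row that accepts $\beta=1$ accepts it for every $\alpha$. Among these assignments, it can only return $(0,1)$.
\end{example}

\section{Theoretical justifications}\label{sec:theory}
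In this section we fix the row functions $g=(g_1,\dots,g_p)$ and vary their right-hand sides. We put
\[
s=\frac1{m\phi}.
\]

\subsection{Candidates and their properties}
For a pattern $\alpha$ of block $b$ and $v\in\R^p$, define
\[
\Phi_b(\alpha,v)=\min\{f_b(x^b,\alpha)\mid (x^b,\alpha)\in X_b,\ g_j(x^b,\alpha)\le v_j\text{ whenever }b(j)=b\}.
\]
This function is non-increasing in $v$ and depends only on the entries $v_j$ with $b(j)=b$. By compactness it is lower semicontinuous and never $-\infty$. In particular, the events considered below are measurable.

To handle ties, we define the \emph{score}
\[
\sigma(y,v)=\Big(f_0(y)+\sum_{b\in[B]}\Phi_b(y^b,v),\ y\Big)
\]
if the sum is finite, and $\sigma(y,v)=\infty$ otherwise. Scores are ordered lexicographically, with $\infty$ as the largest element. They are non-increasing in $v$, and different assignments never have the same finite score.

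\begin{definition}
Let $u\in\R^p$ and $J\subset[p]$. A \emph{scenario on $J$} is a tuple $E=(E_1,\dots,E_p)$, where $E_j$ is a set of patterns of block $b(j)$ and $E_j=\varnothing$ for $j\notin J$. Let $\chi_E(y)\in\{0,1\}^p$ have $j$th entry $1$ exactly when $y_{(j)}\in E_j$, and put
\[
\sigma_E(y)=\sigma\big(y,\ u+s\chi_E(y)-Dy\big),\qquad \tau(E)=\min_{y\in Y}\sigma_E(y).
\]
If $\tau(E)<\infty$, the unique minimizer is the \emph{winner} of $E$. Let $W_J(u)$ be the set of winners of all scenarios on $J$. The elements of $W(u)=W_{[p]}(u)$ are the \emph{candidates} at $u$.
\end{definition}

A scenario thus raises the right-hand side of each row by $s$ on an arbitrary set of patterns. The first lemma shows that a blockwise relaxation returns a candidate whenever it is accurate at its own solution. The proof uses the most favourable scenario, a familiar device in optimization with interval data \cite{YKP}.

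\begin{lemma}\label{lem:sandwich}
For each block $b$, let $\Psi_b$ be a function from its patterns to $\R\cup\{+\infty\}$. Let $\hat y$ be the first minimizer of $f_0(y)+\sum_b\Psi_b(y^b)$ over $Y$, and assume that the minimum is finite. Suppose that, for all $b\in[B]$ and $y\in Y$,
\[
\Psi_b(y^b)\le\Phi_b(y^b,u-Dy)\qquad\text{and}\qquad \Psi_b(\hat y^b)\ge\Phi_b(\hat y^b,u+s\one-D\hat y).
\]
Then $\hat y\in W(u)$.
\end{lemma}

\begin{proof}
Take $E_j=\{\hat y_{(j)}\}$ for all $j$. In this scenario, block $b$ contributes $\Phi_b(\hat y^b,u+s\one-D\hat y)$ to every assignment with $y^b=\hat y^b$. This equals $\Psi_b(\hat y^b)-\varepsilon_b$ for a finite number $\varepsilon_b\ge0$. To every other assignment it contributes $\Phi_b(y^b,u-Dy)\ge\Psi_b(y^b)$. Passing from the functions $\Psi_b$ to the scenario therefore lowers the value of $\hat y$ by $\sum_b\varepsilon_b$, and lowers no value by more. Hence $\hat y$ is still the first minimizer.
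\end{proof}

\begin{lemma}\label{lem:determined}
If $y,y'\in W_J(u)$ and $y_{(j)}=y'_{(j)}$ for all $j\in J$, then $y=y'$.
\end{lemma}

\begin{proof}
In every scenario on $J$, a block that contains a row of $J$ contributes the same amount to $y$ and $y'$. The contributions of $f_0$ and of the other blocks do not depend on the scenario. Call their sums $a$ and $a'$. Since $y$ wins some scenario, $(a,y)\le(a',y')$ lexicographically. Since $y'$ wins some scenario, the reverse inequality also holds.
\end{proof}

\subsection{A single row}
If only one row is relaxed and we count patterns, the difficulty of Example~\ref{ex:many} disappears.

\begin{lemma}\label{lem:one}
Let $S\subset[m]$, and let $\mathcal A\subset\{0,\dots,U\}^S$ be nonempty. For each $\alpha\in\mathcal A$, let $\omega_\alpha$ be a fixed non-increasing function from $\R$ to the set of scores. Let $\xi\in[-1,1]^S$ have independent entries with densities at most $\phi$. Let $t$ be independent of $\xi$ and uniform on an interval $T$ of length at least $1$. Define
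\[
\tau=\min_{\alpha\in\mathcal A}\omega_\alpha(t-\xi^\top\alpha),\qquad
L=\{\alpha\in\mathcal A\mid\omega_\alpha(t+s-\xi^\top\alpha)<\tau\}.
\]
Then, for every integer $\kappa\ge1$,
\begin{equation}\label{eq:one}
\E|L|^\kappa\le1+\sum_{r\ge1}(1+2rU)\frac{\big(2(U+1)^{\kappa+3}\big)^r}{r!}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $r\ge1$ and suppose that $|L|>(U+1)^{r-1}$. We first extract $r$ coincidences from this event and then bound their probability.

Put $L_0=L$. For $l=1,\dots,r$, let $i_l$ be the first coordinate on which $L_{l-1}$ is not constant. Let $a_l$ be a most frequent value of this coordinate in $L_{l-1}$, and let $a'_l$ be another value that occurs. Put $L_l=\{\alpha\in L_{l-1}\mid\alpha_{i_l}=a_l\}$. The construction is possible because $|L_{l-1}|>(U+1)^{r-l}\ge1$ by induction. It gives $i_1<\dots<i_r$, and each of the classes
\begin{align*}
C_l&=\{\alpha\in\mathcal A\mid\alpha_{i_1}=a_1,\dots,\alpha_{i_{l-1}}=a_{l-1},\ \alpha_{i_l}=a_l\},\\
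C'_l&=\{\alpha\in\mathcal A\mid\alpha_{i_1}=a_1,\dots,\alpha_{i_{l-1}}=a_{l-1},\ \alpha_{i_l}=a'_l\}
\end{align*}
meets $L$. Write $I=\{i_1,\dots,i_r\}$. For a score $z$ and a class $C$, define
\[
\mu_C(z)=\min_{\alpha\in C}\big(\xi^\top\alpha+\inf\{v\in\R\mid\omega_\alpha(v)<z\}\big).
\]
For $z=\tau$, the expression in parentheses is at least $t$ for every $\alpha$, by monotonicity and the definition of $\tau$. It is at most $t+s$ for $\alpha\in L$. Consequently, the following condition holds with $z=\tau$:
\begin{equation}\label{eq:event}
\mu_{C_l}(z),\ \mu_{C'_l}(z)\text{ are finite and }|\mu_{C_l}(z)-\mu_{C'_l}(z)|\le s\quad\text{for all }l\in[r].
\end{equation}

Now fix $I$, $a$, $a'$, a score $z$ and the entries of $\xi$ outside $I$. Finiteness in \eqref{eq:event} does not depend on $\xi_I$. In the difference $\mu_{C_l}(z)-\mu_{C'_l}(z)$, the entries $\xi_{i_1},\dots,\xi_{i_{l-1}}$ cancel. The difference therefore equals $(a_l-a'_l)\xi_{i_l}$ plus a function of $\xi_{i_{l+1}},\dots,\xi_{i_r}$. Reveal the entries in the order $\xi_{i_r},\dots,\xi_{i_1}$. Each must fall into an interval of length at most $2s$ that is already determined. Thus \eqref{eq:event} has probability at most $(2\phi s)^r$.

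It remains to deal with the dependence of $\tau$ on $\xi_I$. For $\pi\in\{0,\dots,U\}^I$ and $v\in\R$, put
\[
z_\pi(v)=\min\{\omega_\alpha(v-\xi_{S\setminus I}^\top\alpha_{S\setminus I})\mid\alpha\in\mathcal A,\ \alpha_I=\pi\}.
\]
This function does not depend on $\xi_I$. If $\pi$ is the restriction to $I$ of a pattern that attains $\tau$, then $\tau=z_\pi(t-\xi_I^\top\pi)$.

Fix $I,a,a',\pi$, and let $H(v,\xi)$ be the indicator of \eqref{eq:event} for $z=z_\pi(v)$. We have shown that $\E_\xi H(v,\xi)\le(2\phi s)^r$ for every $v$. Since $|\xi_I^\top\pi|\le rU$, substituting $v=t-\xi_I^\top\pi$ for each fixed $\xi$ gives
\[
\frac1{|T|}\,\E_\xi\int_TH(t-\xi_I^\top\pi,\xi)\,dt
\le\frac1{|T|}\int_{T+[-rU,rU]}\E_\xi H(v,\xi)\,dv\le(1+2rU)(2\phi s)^r.
\]
There are at most $\binom mr(U+1)^{3r}$ choices of $(I,a,a',\pi)$. As $m\phi s=1$, we obtain
\[
\Prob\big(|L|>(U+1)^{r-1}\big)\le(1+2rU)\frac{\big(2(U+1)^3\big)^r}{r!}.
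\]
Either $|L|\le1$, or $(U+1)^{r-1}<|L|\le(U+1)^r$ for some $r\ge1$. Summing over these cases proves \eqref{eq:one}.
\end{proof}

\subsection{Several rows}
The next theorem is the main step. There can be doubly exponentially many scenarios, but on average they have only a constant number of different winners.

\begin{theorem}\label{thm:main}
Let $u$ be independent of $D$ and uniform on a cube in $\R^p$ of side at least $1$. For every integer $\kappa\ge1$ there is a constant $C$, depending only on $p$, $U$ and $\kappa$, such that
\[
\E|W(u)|^\kappa\le C.
\]
\end{theorem}

\begin{proof}
Call a non-negative random variable \emph{tame} if, for every $\kappa$, its $\kappa$th moment is bounded in terms of $p$, $U$ and $\kappa$ alone. By the Minkowski and Cauchy--Schwarz inequalities, the sum and the product of two tame variables are tame, whether or not they are independent.

We omit the argument $u$ and show by induction on $|J|$ that $|W_J|$ is tame. Clearly $|W_\varnothing|\le1$. Let $J\ne\varnothing$. For $j\in J$, put
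\[
M_j=|W_{J\setminus\{j\}}|,\qquad N_j=\big|\{y_{(j)}\mid y\in W_J\setminus W_{J\setminus\{j\}}\}\big|.
\]
An element of $W_J$ either lies in some $W_{J\setminus\{j\}}$, or has, for each $j\in J$, one of the patterns counted by $N_j$. Lemma~\ref{lem:determined} gives
\[
|W_J|\le\sum_{j\in J}M_j+\prod_{j\in J}N_j.
\]
The variables $M_j$ are tame by induction. It suffices to fix $j\in J$ and prove that $N_j$ is tame.

\emph{Step 1: a fixed scenario.} Let $F$ be a scenario on $J\setminus\{j\}$. For a pattern $\alpha$ of block $b(j)$ and $v\in\R$, let $\omega_\alpha(v)$ be the minimum of $\sigma(y,v')$ over all $y\in Y$ with $y_{(j)}=\alpha$. Here $v'$ is the vector $u+s\chi_F(y)-Dy$ with its $j$th entry replaced by $v$. The functions $\omega_\alpha$ are non-increasing and depend on neither $u_j$ nor $D_j$.

Condition on the other entries of $u$ and the other rows of $D$. Apply Lemma~\ref{lem:one} with $t=u_j$ and with $\xi$ equal to the restriction of $D_j$ to $S_{b(j)}$. The minimum $\tau$ in that lemma is $\tau(F)$. Hence the set
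\[
L(F)=\{\alpha\mid\omega_\alpha(u_j+s-\xi^\top\alpha)<\tau(F)\}
\]
satisfies \eqref{eq:one} for every fixed $F$.

\emph{Step 2: random scenarios.} For an integer $\ell\ge1$, draw a scenario $F$ on $J\setminus\{j\}$ as follows. For each $i\in J\setminus\{j\}$, put each pattern of block $b(i)$ into $F_i$ with probability $2^{-\ell}$, making all choices independently. Let $Z_\ell$ be the mean of $|L(F)|$ over this draw, with $u$ and $D$ held fixed. Put
\[
Z=\sum_{\ell\ge1}2^{-\ell}Z_\ell.
\]
This is a convex combination of the variables $|L(F)|$ with deterministic weights. It is tame by Step~1 and Jensen's inequality. We finish the proof by showing that, for all $u$ and $D$,
\begin{equation}\label{eq:sampling}
N_j\le4^p(2M_j+2)^{p+1}Z.
\end{equation}

\emph{Step 3: each new pattern is likely to be seen.} Fix $u$ and $D$. Let $y\in W_J\setminus W_{J\setminus\{j\}}$ be the winner of a scenario $E$ on $J$. Let $E'$ arise from $E$ by replacing $E_j$ with $\varnothing$. Monotonicity gives $\sigma_E(y)=\tau(E)\le\tau(E')$. Equality would make $y$ the winner of $E'$, because a finite score identifies its assignment. This is excluded, so
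\begin{equation}\label{eq:strict}
\sigma_E(y)<\tau(E').
\end{equation}
Suppose that a scenario $F$ on $J\setminus\{j\}$ satisfies the following for all $i\in J\setminus\{j\}$:
\begin{enumerate}
\item[(a)] if $y_{(i)}\in E_i$, then $y_{(i)}\in F_i$;
\item[(b)] if $w\in W_{J\setminus\{j\}}$ and $w_{(i)}\notin E_i$, then $w_{(i)}\notin F_i$.
\end{enumerate}
By (a), we have $\omega_{y_{(j)}}(u_j+s-D_jy)\le\sigma_E(y)$. If $F$ has a winner $w$, then $w\in W_{J\setminus\{j\}}$, and (b) gives
\[
\tau(F)=\sigma_F(w)\ge\sigma_{E'}(w)\ge\tau(E').
\]
If $F$ has no winner, then $\tau(F)=\infty\ge\tau(E')$. In both cases, \eqref{eq:strict} shows that $y_{(j)}\in L(F)$.

Let $\ell\ge1$ be the least integer with $2^\ell\ge M_j$, and put $q=2^{-\ell}$. Condition (a) requires at most $p$ inclusions, and condition (b) requires at most $pM_j$ exclusions. They do not conflict, since (a) concerns patterns in $E_i$ and (b) concerns patterns outside $E_i$. The random scenario of Step~2 therefore satisfies both with probability at least
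\[
q^p(1-q)^{pM_j}\ge(q/4)^p.
\]
Here we used $M_j\le1/q$ and $(1-q)^{1/q}\ge1/4$ for $q\le1/2$. Summing over the $N_j$ patterns gives $N_j(q/4)^p\le Z_\ell\le2^\ell Z$. Since $2^\ell\le2M_j+2$, this proves \eqref{eq:sampling}.
\end{proof}

\subsection{The number of optimal assignments}

\begin{theorem}\label{thm:count}
Let $g^\lambda=g-\lambda$, and let $P\subset\R^p$ be a fixed cube of side $R\ge1$. Let $N(P)$ be the number of distinct assignments $y^*(\lambda)$ over all $\lambda\in P$ for which \eqref{eq:P} is feasible. For every integer $\kappa\ge1$,
\[
\E\,N(P)^\kappa\le C\,(Rm\phi)^{p\kappa},
\]
where $C$ depends only on $p$, $U$ and $\kappa$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sandwich} with $\Psi_b(y^b)=\Phi_b(y^b,\lambda-Dy)$, which depends on $y$ only through $y^b$. It shows that $y^*(\lambda)\in W(u)$ for every $u$ with $\lambda-s\one\le u\le\lambda$. These points $u$ form a set of volume $s^p$ inside the cube $P'=P+[-s,0]^p$. Hence
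\[
N(P)\le s^{-p}\int_{P'}|W(u)|\,du.
\]
Jensen's inequality and Theorem~\ref{thm:main} give $\E\,N(P)^\kappa\le C\,((R+s)/s)^{p\kappa}$. Finally, $s\le2$, so $R+s\le3R$.
\end{proof}

\begin{corollary}\label{cor:pareto}
Let $Y\subset\{0,\dots,U\}^m$ and $f_0\colon Y\to\R$ be arbitrary. Let some prescribed entries of $D\in\R^{p\times m}$ be zero, and let the others be independent with densities on $[-1,1]$ bounded by $\phi$. The number $N$ of nondominated points for the objectives $D_1y,\dots,D_py,f_0(y)$ satisfies
\[
\E\,N^\kappa\le C\,(m^2\phi)^{p\kappa}
\]
for every integer $\kappa\ge1$, where $C$ depends only on $p$, $U$ and $\kappa$.
\end{corollary}

\begin{proof}
All vectors $Dy$ lie in $P=[-Um,Um]^p$. By Subsection~\ref{sec:multi}, $N\le N(P)$.
\end{proof}

For the lower bound we use a result of Beier and V\"ocking \cite{BVknap}. For every $n$ there are item weights such that the knapsack problem with $n$ independent profits, uniform on $[0,1]$, has at least $c_0n^2$ nondominated weight--profit pairs in expectation. Here $c_0>0$ is an absolute constant. To gain a factor $\phi$ we make translated copies of these pairs, following the cloning idea in \cite{BGRR}.

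\begin{proposition}\label{prop:lower}
Let $n=\lfloor m/(3p)\rfloor\ge1$ and $2\le\phi\le2^n$. There is an instance of Corollary~\ref{cor:pareto} with $U=1$, a linear function $f_0$ and $Dy\in[0,m]^p$ for all $y\in Y$, for which $\E N\ge(c_0n^2\phi/8)^p$.
\end{proposition}

\begin{proof}
First let $p=1$. We complement the variables of the knapsack instance and scale its profits. This gives variables $y'\in\{0,1\}^n$, a random objective with coefficients uniform on $[0,1/\phi]$, and a fixed linear objective $h(y')$. Both objectives are minimized.

Add variables $y''\in\{0,1\}^{2n}$. Their coefficients in the random objective are uniform on $[a_i,a_i+1/\phi]$, where $a=(2^{-1},\dots,2^{-n},\frac12,\dots,\frac12)$. The function $a^\top y''$ attains every multiple of $2^{-n}$ in $[0,n/2]$. Let $\Delta$ be the least multiple of $2^{-n}$ greater than $3n/\phi$, so that $\Delta\le4n/\phi$. For each integer $\ell$ with $0\le\ell\Delta\le n/2$, allow exactly one vector $y''$ with $a^\top y''=\ell\Delta$, and allow no others. There are at least $\phi/8$ such levels $\ell$.

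On level $\ell$ the random objective lies in $[\ell\Delta,\ell\Delta+3n/\phi]$, and these intervals are disjoint. Take $f_0=h(y')-Ha^\top y''$, where $H\Delta>\max h-\min h$. A higher level is then worse in the random objective and better in $f_0$. Each level therefore contains a copy of every nondominated point of the knapsack instance, and $\E N\ge c_0n^2\phi/8$.

For general $p$, take $p$ independent copies on disjoint sets of variables, and let $f_0$ be the sum of their fixed objectives. Set any unused variables to zero. Choose a nondominated point in each copy. A solution that is no worse in all $p$ random objectives is no better in the fixed objective of any copy. It is strictly worse in that objective whenever the corresponding random objective improves. So every such choice is nondominated, and the expectations multiply.
\end{proof}

\section{Warm-starting algorithm}\label{sec:algorithm}

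\subsection{Assumptions}
We now turn to the convex setting of \cite{TEK}. The objective is linear, and the functions $g_j^\lambda$ are convex and continuously differentiable. All constraints other than the rows are linear and define a bounded polyhedron $\FL$. Thus every nonlinear constraint is a row, whether or not it depends on $\lambda$. We let $Y$ be the set of integer assignments that extend to a point of $\FL$, and write $z=(x,y)$.

The parameter ranges over $[0,R]^k$ with $R\ge1$, and it need not be a right-hand side. We make three assumptions.
\begin{enumerate}
\item[(A1)] $|g_j^\lambda(z)-g_j^{\lambda'}(z)|\le\|\lambda-\lambda'\|_\infty$ for all $j$, $\lambda$, $\lambda'$ and $z\in\FL$.
\item[(A2)] Each row function has the form $g_j^\lambda(z)=\sum_{l\in[\nu]}\psi_{jl}^\lambda(a_{jl}(z))$. Here $a_{jl}$ is an affine function of the variables of block $b(j)$ that does not depend on $\lambda$ and maps $\FL$ into $[0,1]$. The univariate function $\psi_{jl}^\lambda$ is convex and differentiable, with slope at most $G>0$ in absolute value on $[0,1]$.
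\item[(A3)] All subproblems are solved exactly. The Karush--Kuhn--Tucker conditions hold at the solutions of the feasible continuous subproblems. Among the optimal solutions of a master problem, one whose assignment comes first in the order on $Y$ is returned.
\end{enumerate}
Any Lipschitz dependence can be scaled to satisfy (A1). Assumption (A2) covers convex quadratic constraints with a parameterized right-hand side, as well as the exponential and ridge terms used in \cite{TEK}. The Karush--Kuhn--Tucker conditions follow from the constraint qualification assumed there; see \cite{TK} on the role of constraint qualifications in OA.

\subsection{The initialization rule}
For each term we store a finite set $T_{jl}\subset[0,1]$ of linearization points. We use the standard lifted relaxation \cite{TS,HBO}, which replaces row $j$ by
\begin{equation}\label{eq:lifted}
\begin{aligned}
&\textstyle\sum_{l\in[\nu]}w_{jl}+D_jy\le0,\\
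&w_{jl}\ge\psi_{jl}^\lambda(t)+(\psi_{jl}^\lambda)'(t)\,(a_{jl}(z)-t)\qquad\text{for all }l\in[\nu],\ t\in T_{jl}.
\end{aligned}
\end{equation}
The \emph{error} of a term at $z$ is its value minus the largest of its tangents in \eqref{eq:lifted}.

To \emph{process} an assignment $y$ means to solve \eqref{eq:P} with $y$ fixed and to update the incumbent and its value $UB$. If this subproblem is infeasible, we minimize the largest row violation over the linear constraints instead. In both cases we add the gradient cuts of all rows at the point found.

We use the basic property of these cuts proved by Fletcher and Leyffer \cite{FL}. Under (A3), every point of $\FL$ with assignment $y$ that satisfies them has an objective value at least that of the subproblem. If the subproblem is infeasible, there is no such point.

The \emph{master problem} minimizes the objective subject to the linear constraints, integrality, \eqref{eq:lifted} and the gradient cuts added for the current $\lambda$. Put
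\[
\delta=\frac s4=\frac1{4m\phi}.
\]
Cover $[0,R]^k$ by a grid of $\lceil R/\delta\rceil^k$ cubes of side $\delta$, called \emph{cells}, and assign each parameter value to one cell that contains it.

Algorithm~\ref{algo} keeps the points in $T_{jl}$, in the manner of the cut-tightening rule. It adds new ones at master solutions, as in the extended cutting plane method \cite{WP}. It also keeps assignments, in the manner of the point-based rule, but reuses only those found in the current cell.

\begin{algorithm}[t]
\caption{Warm-started OA}\label{algo}
\begin{algorithmic}
\Require $\lambda^1,\dots,\lambda^K\in[0,R]^k$, given one at a time.
\State Set $T_{jl}=\{0\}$ for all $j,l$, and $\Y_Q=\varnothing$ for all cells $Q$.
\For{$\lambda=\lambda^1,\dots,\lambda^K$}
\State Let $Q$ be the cell of $\lambda$. Set $UB=\infty$ and process every $y\in\Y_Q$.
\State Solve the master problem to get $\hat z=(\hat x,\hat y)$ and its value $LB$.
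\While{$LB<UB$} \Comment{$LB=\infty$ if the master is infeasible}
\If{$\hat z$ violates some row $j$ by more than $\delta$}
\State Add $a_{jl}(\hat z)$ to $T_{jl}$ for a term $l$ of row $j$ with the largest error.
\Else
\State Add $\hat y$ to $\Y_Q$ and process it.
\EndIf
\State Solve the master problem again, and update $\hat z$ and $LB$.
\EndWhile
\State Output the incumbent, or report infeasibility if $UB=\infty$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The number of iterations}

\begin{theorem}\label{thm:oa}
Assume \textup{(A1)--(A3)} and let $\gamma>0$. There are random variables $N$ and $N_{\max}$, determined by the instance and $D$, with
\[
\E N\le C\,(Rm\phi)^{k+\gamma},\qquad \E N_{\max}\le C\,(Rm\phi)^{\gamma},
\]
such that the following holds for every $K$ and every sequence $\lambda^1,\dots,\lambda^K$, which may depend on $D$.
\begin{enumerate}
\item[(i)] Algorithm~\ref{algo} solves all $K$ perturbed problems exactly, using at most
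\[
K+N+12pG\nu^2m\phi
\]
master problems in total.
\item[(ii)] It processes at most $N_{\max}$ assignments for any one parameter value.
\end{enumerate}
The constant $C$ depends only on $p$, $k$, $U$ and $\gamma$. If $k=p$ and $g^\lambda=g-\lambda$, then $\E N\le C(Rm\phi)^p$ with $C$ depending only on $p$ and $U$.
\end{theorem}

\begin{proof}
The master problem is a relaxation, so the output is correct when $LB\ge UB$. Apart from one master problem for each parameter value, every master problem follows the addition of a linearization point or of an assignment. We count the two kinds of addition separately.

Suppose that $\hat z$ violates row $j$ by more than $\delta$. By \eqref{eq:lifted}, some term of this row has an error greater than $\delta/\nu$. The error of a term at distance $\rho$ from a stored point is at most $2G\rho$, for every $\lambda$. The new point is therefore more than $\delta/(2G\nu)$ away from all points of $T_{jl}$. Since $0\in T_{jl}\subset[0,1]$, each of the $p\nu$ sets receives at most $2G\nu/\delta$ new points. The total is at most $8pG\nu^2m\phi$, which is covered by the last term in (i).

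Next, fix a cell $Q$ with lower corner $\lambda^Q$. Let $\Phi_b^Q$ and $W^Q$ be the objects of Section~\ref{sec:theory} for the row functions $g=g^{\lambda^Q}$. Suppose that $\hat y$ is added to $\Y_Q$ at a parameter value $\lambda\in Q$. It was not in $\Y_Q$ before, since a processed assignment would give $LB\ge UB$. We claim that
\begin{equation}\label{eq:inW}
\hat y\in W^Q(u)\qquad\text{for all }u\in[-2\delta,-\delta]^p.
\end{equation}
Every cut involves the variables of a single block. For fixed $y$, the master problem thus splits into one linear program for each block. Let $\Psi_b(y^b)$ be the value of this program. By (A3), $\hat y$ is the first minimizer of $f_0(y)+\sum_b\Psi_b(y^b)$.

A point with $g_j^{\lambda^Q}(z)+D_jy\le u_j\le-\delta$ satisfies row $j$ of \eqref{eq:P}, by (A1). The cuts are valid, so $\Psi_b(y^b)\le\Phi_b^Q(y^b,u-Dy)$. On the other hand, $\hat z$ violates no row by more than $\delta$. By (A1),
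\[
g_j^{\lambda^Q}(\hat z)+D_j\hat y\le2\delta\le u_j+s\qquad\text{for all }j\in[p].
\]
Since $\hat x^b$ attains $\Psi_b(\hat y^b)$, it follows that $\Psi_b(\hat y^b)\ge\Phi_b^Q(\hat y^b,u+s\one-D\hat y)$. Lemma~\ref{lem:sandwich} now proves \eqref{eq:inW}.

Consequently, at all times,
\[
|\Y_Q|\le n_Q:=\delta^{-p}\int_{[-2\delta,-\delta]^p}|W^Q(u)|\,du.
\]
Statements (i) and (ii) follow with $N=\sum_Qn_Q$ and $N_{\max}=\max_Qn_Q$. Neither variable depends on the sequence.

It remains to bound the expectations. As $\delta\le1/2$, the domain of integration lies in $[-1,0]^p$. Jensen's inequality and Theorem~\ref{thm:main} give
\[
\E\,n_Q^\kappa\le\delta^{-p}\int_{[-1,0]^p}\E|W^Q(u)|^\kappa\,du\le C(4m\phi)^p.
\]
There are at most $(6Rm\phi)^k$ cells. For an integer $\kappa\ge(k+p)/\gamma$, we obtain
\[
\E N_{\max}\le\Big(\sum_Q\E\,n_Q^\kappa\Big)^{1/\kappa}\le C^{1/\kappa}(6Rm\phi)^\gamma.
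\]
The bound on $\E N$ follows from $N\le(6Rm\phi)^kN_{\max}$.

Finally, let $g^\lambda=g-\lambda$. Then $W^Q(u)=W(\lambda^Q+u)$. The cubes $\lambda^Q+[-2\delta,-\delta]^p$ tile a cube $P'$ with side between $R$ and $2R$. Hence $N=\delta^{-p}\int_{P'}|W(u)|\,du$, and Theorem~\ref{thm:main} with $\kappa=1$ gives the last claim.
\end{proof}

In particular, at most $N+12pG\nu^2m\phi$ problems need more than one iteration, however long the sequence is. The number of cuts in a master problem is also bounded independently of $K$. Statement (i) remains true if the assignments of all cells are processed for each problem, as in the point-based rule. Restricting them to the current cell is what gives (ii).

\begin{remark}
The order $(Rm\phi)^p$ of the excess is attained by Algorithm~\ref{algo}. Take the instance of Proposition~\ref{prop:lower} with $R=m$, and let $\lambda$ run through the first $p$ coordinates of its nondominated points. Each point needs a different assignment, and storing an assignment costs one extra master problem.
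\end{remark}

\begin{remark}
Assumption (A2) is used only to count the iterations with a violation above $\delta$. Without it, suppose that the gradients of the $g_j^\lambda$ have norm at most $G$ on $\FL$. In those iterations one can store $\hat z$ itself as a linearization point for all rows. Any two stored points are more than $\delta/(2G)$ apart. Their number is again bounded independently of $K$, but this bound is exponential in the dimension.
\end{remark}

\section{Conclusions and future research}\label{sec:conclusions}
Warm-starting relies on the optimal integer assignment taking few values. We have shown that this holds in expectation when a fixed number of right-hand sides vary and the corresponding constraints are perturbed on the integer variables of their blocks. For pure integer problems with a fixed range of the variables, the result gives the order of the smoothed number of nondominated points under zero-preserving perturbations, in the range of $\phi$ covered by Proposition~\ref{prop:lower}. For convex problems satisfying (A1)--(A3), the same estimate bounds the number of OA iterations over an entire sequence.

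The bounds count subproblems of the perturbed instance. They do not bound the time needed for a master problem, and we have not tested Algorithm~\ref{algo} numerically. Our constants also grow very quickly with $p$, since each step of the induction uses higher moments from the previous one. It would be useful to find their true dependence on $p$, and in particular to allow many nonlinear constraints when only a few parameters vary. A second question is whether the loss $\gamma$ in the bound on $\E N$ can be removed for general parameter dependence.

\begin{thebibliography}{99}

\bibitem{BRV}
R~Beier, H~R\"oglin, and B~V\"ocking, \emph{The smoothed number of Pareto optimal solutions in bicriteria integer optimization}, Integer Programming and Combinatorial Optimization (IPCO), Springer, 2007, pp.~53--67.

\bibitem{BVknap}
R~Beier and B~V\"ocking, \emph{Random knapsack in expected polynomial time}, Journal of Computer and System Sciences \textbf{69} (2004), no.~3, 306--329.

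\bibitem{BVtyp}
R~Beier and B~V\"ocking, \emph{Typical properties of winners and losers in discrete optimization}, SIAM Journal on Computing \textbf{35} (2006), no.~4, 855--881.

\bibitem{BGRR}
T~Brunsch, N~Goyal, L~Rademacher, and H~R\"oglin, \emph{Lower bounds for the average and smoothed number of Pareto-optima}, Theory of Computing \textbf{10} (2014), 237--256.

\bibitem{BR}
T~Brunsch and H~R\"oglin, \emph{Improved smoothed analysis of multiobjective optimization}, Journal of the ACM \textbf{62} (2015), no.~1. Theorem numbers refer to arXiv:1111.1546.

\bibitem{CS}
KL~Clarkson and PW~Shor, \emph{Applications of random sampling in computational geometry, II}, Discrete \& Computational Geometry \textbf{4} (1989), 387--421.

\bibitem{DG}
MA~Duran and IE~Grossmann, \emph{An outer-approximation algorithm for a class of mixed-integer nonlinear programs}, Mathematical Programming \textbf{36} (1986), 307--339.

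\bibitem{FL}
R~Fletcher and S~Leyffer, \emph{Solving mixed integer nonlinear programs by outer approximation}, Mathematical Programming \textbf{66} (1994), 327--349.

\bibitem{HBO}
H~Hijazi, P~Bonami, and A~Ouorou, \emph{An outer-inner approximation for separable mixed-integer nonlinear programs}, INFORMS Journal on Computing \textbf{26} (2014), no.~1, 31--44.

\bibitem{MO}
A~Moitra and R~O'Donnell, \emph{Pareto optimal solutions for smoothed analysts}, SIAM Journal on Computing \textbf{41} (2012), no.~5, 1266--1284.

\bibitem{MVV}
K~Mulmuley, UV~Vazirani, and VV~Vazirani, \emph{Matching is as easy as matrix inversion}, Combinatorica \textbf{7} (1987), 105--113.

\bibitem{Rog}
H~R\"oglin, \emph{Smoothed analysis of Pareto curves in multiobjective optimization}, 2020, arXiv:2010.11064.

\bibitem{RT}
H~R\"oglin and S-H~Teng, \emph{Smoothed analysis of multiobjective optimization}, IEEE Symposium on Foundations of Computer Science (FOCS), 2009, pp.~681--690.

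\bibitem{ST}
DA~Spielman and S-H~Teng, \emph{Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time}, Journal of the ACM \textbf{51} (2004), no.~3, 385--463.

\bibitem{TEK}
E~Tamm, G~Eichfelder, and J~Kronqvist, \emph{Warm-starting outer approximation for parameterized convex MINLP}, 2025, arXiv:2507.08595.

\bibitem{TK}
E~Tamm and J~Kronqvist, \emph{Separation, constraint qualifications, and cycling in outer approximation}, 2026, arXiv:2606.26897.

\bibitem{TS}
M~Tawarmalani and NV~Sahinidis, \emph{A polyhedral branch-and-cut approach to global optimization}, Mathematical Programming \textbf{103} (2005), 225--249.

\bibitem{WP}
T~Westerlund and F~Pettersson, \emph{An extended cutting plane method for solving convex MINLP problems}, Computers \& Chemical Engineering \textbf{19} (1995), 131--136.

\bibitem{YKP}
H~Yaman, OE~Kara\c{s}an, and M\c{C}~P{\i}nar, \emph{The robust spanning tree problem with interval data}, Operations Research Letters \textbf{29} (2001), no.~1, 31--40.

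\end{thebibliography}

\end{document}
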